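# A Note on Reliable Threshold Circuits of Unbounded Fan-in

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that a threshold circuit of size $z$, depth $d\le z/\log z$, polynomially bounded weights and arbitrary fan-in can be protected against random malicious gate faults with $O(z\log z)$ gates and depth $O(d\log z)$. Inputs are assumed reliable, and wires may skip layers. The fault probability may be any constant below $1/3$, which is optimal. For $L$-bit weights, where $\log^3z\le L\le2^{cz}$ for a small constant $c$, we determine the worst-case cost of protecting a circuit of depth 3 to within a factor of $O(\log^2(zL))$. The size is $zL$, and, at size polynomial in $zL$, the depth is $L$. The functions in this lower bound have many more inputs than gates.

## 1 Introduction

A biological neuron may listen to thousands of others, some of which are sure to be faulty. This is awkward for a discrete neural network, in which one wrong input can change the output of a neuron. The classical remedy, due to von Neumann [19] and developed by Dobrushin and Ortyukov [8] and Pippenger [15], was designed for gates with few inputs.

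Berman, Parberry, and Schnitger [4] studied threshold circuits whose gates are damaged independently with probability $\epsilon$ and then behave maliciously. They made a circuit of size $z$, depth $d$ and fixed fan-in $f$ reliable with size $O(z\log z)$ and depth $2d+1$, provided $\epsilon<1/(2f+2)$. At their test value $\epsilon=1/10$, this allows fan-in at most 4. They asked whether such a theorem holds for unbounded fan-in.

Hajnal *et al.* [11] and Reischuk [17] have polynomial-size simulations of shallow threshold circuits when the errors are random with known probability. Reischuk, who considers faults in wires as well as gates, also shows that fixed depth is very restrictive when the probabilities are unknown. For malicious faults, the best general method that we know of is to rewrite the circuit with fan-in 2 and then protect it. This spends a gate on every wire, and so gives size of order at least $z^2\log z$ for a dense circuit. Recent schemes for worst-case faults, such as that of Anshu *et al.* [1], also start from bounded fan-in.

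We remove the restriction on fan-in for every $\epsilon<1/3$. With polynomial weights the size is $O(z\log z+d\log^2z)$, however many wires there are, and the depth is $O(d\log z)$. In general both bounds grow with the number of bits in the weights. We prove that this dependence is nearly optimal for large weights. In particular, the question of [4] has a negative answer when the weights are unrestricted, since the size may have to grow exponentially.

The construction uses the fact that a damaged gate shows the same bit to all of its readers. Later gates can therefore measure the error in a weighted sum and subtract it. The subtraction is faulty too, but on a smaller scale. Corrections of this kind are familiar from analog-to-digital conversion (Daubechies *et al.* [7]) and from models of compensation for neuron loss (Barrett, Denève, and Machens [3]). Our difficulty is that the correct value is not available for comparison. We use instead the fact that it is an integer.

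Section 2 describes the model, and Section 3 collects some standard tools. Section 4 shows how to cancel noise. Section 5 proves the reliability theorem, and Section 6 proves the lower bounds.

We write $\mathbf B=\{0,1\}$, and $[P]$ for the truth value of a statement $P$. The norm $\|\cdot\|$ is Euclidean, and $\log$ has base two.

## 2 Threshold Circuits

A *threshold gate* computes $[\sum_iw_ix_i\ge h]$ from Boolean inputs $x_i$. A *threshold circuit* is arranged in layers and has one output gate. Each gate may read the circuit inputs and the gates of any earlier layer. The *size* is the number of gates, and the *depth* is the number of layers.

Real weights in a gate of fan-in $f$ can be replaced by integers of $O(f\log f)$ bits without changing its function (Muroga, Toda, and Takasu [14]). We therefore use real weights freely in our constructions. A circuit with integer weights and thresholds has *weight* at most $W\ge1$ if, at each gate, the absolute weights of the wires coming from other gates sum to at most $W$. Weights on the circuit inputs are not restricted.

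Faults are as in [4]. The inputs are reliable. A damaged gate emits one bit, which an adversary chooses with full knowledge of the computation. A set of gates is *harmless* if the output is correct on every input, whatever bits those gates emit. A circuit is *$(\mu,\epsilon)$-resilient* if, when its gates are damaged independently with probabilities at most $\epsilon$, the damaged set is harmless with probability at least $1-\mu-\epsilon$.

## 3 Results from Probability and Number Theory

**Lemma 3.1** (Hoeffding [12]) *A sum of independent random variables, confined to intervals of lengths $c_i$, exceeds its mean by $t>0$ or more with probability at most $\exp(-2t^2/\sum c_i^2)$.*

**Lemma 3.2** (Erdős [9]) *If $|x_1|,\dots,|x_m|\ge\Delta>0$, then a uniformly random subset sum of the $x_i$ lies in a given half-open interval of length $\Delta$ with probability at most $m^{-1/2}$.*

**Lemma 3.3** (Siegel; see [5]) *A system of $e$ homogeneous linear equations in $n>e$ unknowns, with integer coefficients of absolute value at most $Q\ge1$, has a nonzero integer solution with entries of absolute value at most $(nQ)^{e/(n-e)}$.*

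The last tool is a standard form of a theorem of Kashin [13].

**Lemma 3.4** *If $N\ge1000b$, there is an $N\times b$ matrix $G$ with entries $\pm1$ such that, for all $r\in\mathbf R^b$,*
$$\|Gr\|\le8\sqrt N\,\|r\|\qquad\text{and}\qquad\|Gr\|_1\ge N\|r\|/32 .$$

PROOF: Choose $G$ uniformly at random. The unit sphere of $\mathbf R^n$ has a $\delta$-net of at most $(1+2/\delta)^n$ points. The norm of $G$ is at most twice the maximum of $x^TGr$ over $1/4$-nets of the two spheres. By Lemma 3.1, the first inequality thus fails with probability at most $81^Ne^{-8N}<1/2$.

For a unit vector $r$ and a random row $g$, the second moment of $g\cdot r$ is 1 and the fourth is at most 3. By the Paley–Zygmund inequality, $|g\cdot r|\ge1/2$ with probability at least $3/16$. Hence $\|Gr\|_1\ge N/16$ except with probability $e^{-N/128}$. This holds throughout a $1/256$-net except with probability $513^be^{-N/128}<1/2$. Given the first inequality, passing from the net to the whole sphere loses at most $8N/256=N/32$. $\square$

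## 4 Cancelling Noise

Fix $\epsilon<1/3$, and put $\eta=(\epsilon+1/3)/2$ and $\kappa=2(\eta-\epsilon)^2$. Constants in this section and the next depend only on $\epsilon$.

A *signal* is a real affine combination of circuit inputs and of the bits that gates actually emit. Forming a signal costs no gates, and an undamaged gate can test its sign exactly.

A *cable* of width $m$ on a signal $S$ consists of $m$ gates, each computing $[S\ge0]$. Its *value* is the average of their outputs, and is again a signal. The cable is *sound* if at most $\eta m$ of its gates are damaged, in which case its value is within $\eta$ of $[S\ge0]$. By Lemma 3.1, it is unsound with probability at most $e^{-\kappa m}$. A circuit made of cables is sound if all of them are. Soundness depends only on the damaged set, and is independent for disjoint circuits.

We say that $\sigma\in[-1,1]$ *points towards* a real number $r$ if $\sigma r\ge|r|/3$. For example, if $v$ is the value of a sound cable on $S$, then $2v-1$ points towards $S$. If $\sigma$ points towards $r$, $|r|\le R$, and $A\ge0$, then
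$$|r-A\sigma|\le\max(R-A/3,\ A).\tag{1}$$

**Lemma 4.1** *Let $C$ be a constant. For every signal $S$ and every $\lambda\ge1$, there is a circuit of size $O(\lambda)$ and depth $O(1)$ that is sound with probability at least $1-e^{-\lambda}$ and produces a signal $\sigma\in[-1,1]$. If the circuit is sound, and $J$ is an integer with $|J|\le C$ and $|J-S|<1/2$, then $\sigma$ points towards $J-S$.*

PROOF: Suppose $u$ and $v$ are each within $\eta$ of a bit. Then $1-u$ is within $\eta$ of the complement of the first bit. Also, $[u+v\ge4/3]$ is the conjunction of the two bits, because $1+\eta<4/3<2-2\eta$. Hence a constant number of sound cables produce a value $v\in[0,1]$ within $\eta$ of
$$\bigvee_{j\in\mathbf Z,\ |j|\le C}\bigl([S\ge j-\tfrac12]\wedge\neg[S\ge j]\bigr).$$
Under the hypothesis on $J$, this bit equals $[S<J]$. Take $\sigma=2v-1$, and make the widths a large enough multiple of $\lambda$. $\square$

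We call this circuit a *sensor* of strength $\lambda$ and range $C$. By (1), a sequence of $O(L)$ sensors can bring an approximate bit to within $2^{-L}$ of its true value, using $O(\lambda L)$ gates. The next lemma refines a whole block of bits for the same price. Its final phase is subgradient descent with geometrically decreasing steps (Goffin [10]), and resembles the adaptive one-bit measurements of Baraniuk *et al.* [2].

**Lemma 4.2** *Let $b,L,\lambda$ be positive integers with $b\le\min(L,\lambda)$, and let $v$ be a vector of $b$ signals. By adding $O(\lambda L)$ gates in $O(L)$ layers, one can form a vector of signals $v'$ with the following property. Except with probability $O(Le^{-\lambda})$ over the damage to the new gates, in every computation and for every $y\in\mathbf B^b$,*
$$\|y-v\|_\infty\le1/3\quad\text{implies}\quad\|y-v'\|_\infty\le2^{-L}.$$

PROOF: Put $\beta=2^{-24}$, $\gamma=\beta/6$, $\rho=2^{-17}$, and $N=\lceil\lambda/(2\gamma^2)\rceil$. Let $G$ be the matrix of Lemma 3.4, with rows $g_1,\dots,g_N$. The construction has three phases.

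*Phase 1: a vector $u$ with $\|y-u\|_1\le\rho$.* Let $R_h=\frac13(\frac34)^h$, and let $H=O(\log2b)$ be the least integer with $bR_H\le\rho/2$. Put $\tau=2(\lambda+1)/\rho$. Start with $u=v$. For each coordinate $j$, and for $h=1,\dots,H$ in turn, place on the current $u_j$ a sensor of range 1 and strength
$$\lambda_h=4\tau R_{h-1}+\ln(bH)+1,$$
and add $R_h$ times its output to $u_j$.

If the first $h$ sensors of coordinate $j$ are sound, then by (1) its error after $h$ steps is at most $R_h$. If sensor $h$ is the first unsound one, the final error is at most $R_{h-1}+\sum_{i\ge h}R_i=4R_{h-1}$. Hence $\|y-u\|_1\le\rho/2+Z$, where $Z$ is the sum of $4R_{h-1}$ over all unsound sensors $(j,h)$. By independence,
$$\mathbf E\,e^{\tau Z}\le\prod_{j,h}\bigl(1+e^{4\tau R_{h-1}-\lambda_h}\bigr)\le e .$$
Thus $Z\le\rho/2$ except with probability $e^{-\lambda}$. The number of gates is $O(b\sum_h\lambda_h)=O(b\lambda+b\log^22b)=O(\lambda L)$.

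*Phase 2: integer references.* For each row $i$ we build an integer-valued signal $T_i$ close to $g_i\cdot u$. Let $m_h=\lceil(h+\ln(1/\gamma))/\kappa\rceil$. Choose a constant $C$ such that $P_h=C(6/5)^h$ is at least $4m_h$ for all $h\ge1$. Let $A_h$ be an integer multiple of $m_h$ in $[P_h/2,\,3P_h/4]$.

Start with $T_i=0$ and with the least $h\ge1$ such that $P_h\ge b+1$. Place a cable of width $m_h$ on $g_i\cdot u-T_i$. If its value is $w$, add $A_h(2w-1)$ to $T_i$. The amount added is always an integer. Repeat for $h-1,\dots,1$.

If Phase 1 succeeded, then $|g_i\cdot u|\le b+1$. By (1), a sound cable reduces the bound on $|g_i\cdot u-T_i|$ from $P_h$ to $P_{h-1}$. So if all cables of reference $i$ are sound, the integer
$$J_i=g_i\cdot y-T_i$$
satisfies $|J_i|\le C+1$. Each reference is unsound with probability at most $\sum_{h\ge1}\gamma e^{-h}\le\gamma$. By Lemma 3.1, at most $\beta N/3$ references are unsound, except with probability $e^{-\lambda}$. This phase uses $O(N\log^22b)=O(\lambda L)$ gates and $O(\log2b)$ layers.

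*Phase 3: joint correction.* Start with $v'=u$ and $R=\rho$. We maintain the bound $\|r\|\le R$ on the error $r=y-v'$. In each round, place a new sensor of range $C+1$ and strength $\ln(1/\gamma)$ on each signal $S_i=g_i\cdot v'-T_i$. Let $\sigma\in[-1,1]^N$ be the vector of their outputs, and replace $v'$ by
$$v'+2^{-13}R\,G^T\sigma/N.$$

Observe that $J_i-S_i=g_i\cdot r$. Therefore $\sigma_i$ points towards $g_i\cdot r$ unless reference $i$ is unsound, or the new sensor is unsound, or $|g_i\cdot r|\ge1/2$. Except with probability $e^{-\lambda}$, at most $\beta N/3$ sensors of the round are unsound. The third possibility affects at most $4\|Gr\|^2\le256\rho^2N<\beta N/3$ rows. So at most $\beta N$ rows are exceptional, and the Cauchy–Schwarz inequality gives
$$\sigma\cdot Gr\ \ge\ \tfrac13\|Gr\|_1-\tfrac43\sqrt{\beta N}\,\|Gr\|\ \ge\ N\|r\|/128 .$$
Since $\|G^T\sigma\|\le8N$, the new error has squared norm at most
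$$\|r\|^2-2^{-19}R\|r\|+2^{-20}R^2\ \le\ (1-2^{-20})R^2 .$$
The last step holds because the left side is convex in $\|r\|\in[0,R]$. We may thus multiply $R$ by $\sqrt{1-2^{-20}}$ for the next round. After $O(L)$ rounds, $R\le2^{-L}$. Each round has $O(N)=O(\lambda)$ gates and constant depth.

We have excluded $O(L)$ events. Each has probability at most $e^{-\lambda}$ and is determined by the damaged set alone. $\square$

## 5 Reliable Threshold Circuits

**Theorem 5.1** *Fix $\epsilon<1/3$, and let $0<\mu<1$. A threshold circuit of size $z$, depth $d$, weight at most $W$ and arbitrary fan-in can be simulated by a $(\mu,\epsilon)$-resilient threshold circuit of size*
$$O\bigl(z(L+\Lambda)+dL\Lambda\bigr)$$
*and depth $O(dL)$, where $L=\lceil\log W\rceil+2$ and $\Lambda=\log(zL/\mu)$.*

PROOF: Let $\lambda=\lceil\ln(c_0zL/\mu)\rceil=O(\Lambda)$, where $c_0$ is a large constant. Proceeding layer by layer, we form for each original gate a signal within $2^{-L}\le1/(4W)$ of its correct output.

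Suppose this has been done for the earlier layers, and consider a gate with threshold $h$. In its weighted sum, replace the output of each earlier gate by the corresponding signal. This changes the sum by at most $1/4$. Subtract $h-1/2$, and call the resulting signal $S$. Since the true sum is an integer, $[S\ge0]$ is exactly the correct output of the gate.

Place a cable of width $\lceil\lambda/\kappa\rceil$ on $S$. Except with probability $e^{-\lambda}$ it is sound, and then its value is within $1/3$ of the correct output. Divide the layer into as few blocks as possible of at most $\min(L,\lambda)$ gates, and apply Lemma 4.2 to the cable values in each block. This gives the required signals for the layer. For the output gate of the original circuit, use instead a single gate computing $[S\ge0]$.

There are at most $z$ of these cables and at most $z$ blocks. The probability that any of them fails is $O(zLe^{-\lambda})$, which is at most $\mu$ for large $c_0$. The output gate is damaged with probability at most $\epsilon$. If neither happens, the damaged set is harmless.

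The number of blocks is also at most $z/\min(L,\lambda)+d$, and each costs $O(\lambda L)$ gates. The cables cost $O(z\lambda)$ gates in all. Each original layer becomes $O(L)$ layers. $\square$

**Corollary 5.2** *Fix $\epsilon<1/3$. If $W$ and $1/\mu$ are bounded by a polynomial in $z$, then the resilient circuit has size $O(z\log z+d\log^2z)$ and depth $O(d\log z)$. In particular, its size is $O(z\log z)$ when $d\le z/\log z$.*

Thus a fault probability of $1/10$ places no limit on fan-in. The corollary covers all circuits with weights $\pm1$. By [14], it also covers arbitrary threshold gates of fan-in $O(\log z/\log\log z)$.

For fixed fan-in $f$ the weight is bounded, and Theorem 5.1 gives size $O(z\log(2z/\mu))$ and depth $O(d)$. These are the orders of growth in [4], now for all $\epsilon<1/3$. Our constants are much larger, so in the range $\epsilon<1/(2f+2)$ the construction of [4] remains shallower.

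## 6 Limits on Reliability

We first show that the constant $1/3$ cannot be raised. The proof treats a faulty gate as a random mixture of weaker gates, a device used for quantum circuits by Buhrman *et al.* [6] and in earlier work cited there.

**Theorem 6.1** *If $\epsilon\ge1/3$ and $\mu+\epsilon<1/2$, then no threshold circuit for $x_1\oplus x_2$ is $(\mu,\epsilon)$-resilient.*

PROOF: We assign to each gate in turn a random function of $(x_1,x_2)$ that is either a literal or a constant. Substitute into the gate the functions assigned to its predecessors. The result $\phi$ is a threshold function of $(x_1,x_2)$. It is therefore a literal, a constant, or the conjunction or disjunction of literals $\ell_1,\ell_2$ of the two variables.

In the first two cases, assign $\phi$ itself. For a conjunction, assign one of $\ell_1,\ell_2,0$ uniformly at random. For a disjunction, assign one of $\ell_1,\ell_2,1$. On any given input, at most one of the three choices differs from $\phi$.

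Fix an input. Declare a gate damaged if its assigned function differs from $\phi$ on that input. Otherwise declare it damaged with whatever probability brings the total, conditional on the earlier gates, to $1/3$. The gates are then damaged independently with probability $1/3$, and the assigned functions describe a possible computation.

Every literal or constant disagrees with $x_1\oplus x_2$ on two of the four inputs. Hence on some input the output is wrong with probability at least $1/2$. $\square$

We now show that the factor $L$ in Theorem 5.1 is nearly optimal for large weights, in both size and depth.

**Theorem 6.2** *Fix $0<\epsilon<1/2$ and $A\ge1$. There is a $c>0$ such that the following holds for all large $z$ and all $L$ with $\log^3z\le L\le2^{cz}$. Some function, on sufficiently many inputs, has a threshold circuit of size at most $z$, depth 3 and weight at most $2^L$, while every $(\mu,\epsilon)$-resilient threshold circuit for it with $\mu+\epsilon\le1/2$ has size*
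$$\Omega\bigl(zL/\log^2(zL)\bigr).$$
*If the resilient circuit has size at most $(zL)^A$, then it has depth $\Omega(L/\log^2(zL))$.*

The idea is that the circuit must hold certain weighted sums very steady in spite of the faults. This forces small integer relations among its weights, and these yield an input on which it errs. Step 3 below adapts the use of dissociated sets in inverse Littlewood–Offord theory (Tao and Vu [18]). The count of scales in Step 2 is a weak form of a lemma of Goemans (see Radzik [16]).

PROOF: Put
$$t=\lceil75(A+1)\epsilon^{-1}\ln(zL)\rceil,\qquad k=\lfloor z/(4t)\rfloor,\qquad p=kt,\qquad K=2^{\lfloor(L-1)/t\rfloor}.$$
For small $c$ and large $z$ we have $k\ge1$, $z/8\le p\le z/4$, and $K\ge2$. Define a linear map $T:\mathbf Z^p\to\mathbf Z^k$ by $T(y)_i=\sum_{l=1}^tK^ly_{il}$.

The inputs are $a,b\in\mathbf B^p$ together with $k$ groups of $2n$ bits, where $n$ is very large. Let $X_i$ be the number of ones in group $i$, minus $n$. The function is
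$$[X=T(a\wedge b)],$$
where the conjunction is taken coordinatewise. It is computed by $p$ conjunctions, $2k$ comparisons and a final conjunction. The weight is at most $\max(2K^t,2k)\le2^L$.

Take a resilient circuit for it, of size $s$ and depth $D$. We may assume $s\le(zL)^A$. Put $M=3p+s\le(zL)^{A+1}$.

*Step 1: the gates may be assumed to read the groups only through $X$.* Let $R=3K^t$, and let $m$ be large, with $n\ge R+m(zL)^A$. In each group, and for each gate in turn, take the $m$ unpaired inputs of smallest weight at that gate and pair them with the $m$ of largest weight. Pair further inputs arbitrarily until $2R$ *free* inputs remain in each group. In each pair, independently, set a random member to 1 and the other to 0.

Consider a gate, and let $\Delta$ be the largest difference between its weights on two free inputs of one group. Give all free inputs of each group the weight of the first of them. This changes the weighted sum by at most $2Rk\Delta$, and changes nothing if $\Delta=0$. If $\Delta>0$, there are $m$ pairs whose two weights differ by at least $\Delta$. By Lemma 3.2, for fixed values of $a$, $b$, the free inputs and the other gates, the change affects the gate's output with probability $O(Rk/\sqrt m)$.

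The number of gates, and of such assignments of values, is bounded independently of $m$. So for large $m$ there is a setting of the pairs under which no gate's function is affected. Fix this setting. Each gate $g$ now tests the sign of an affine function $f_g$ of $a$, $b$, the gate outputs $Y\in\mathbf B^s$, and $X\in\{-R,\dots,R\}^k$. By lowering the thresholds slightly, we may assume that no $f_g$ vanishes on this finite domain. Let $\omega_g\in\mathbf R^k$ be the vector of coefficients of $X$ in $f_g$.

*Step 2: a likely set of similar computations.* Choose $a,b$ uniformly, and set $y=a\wedge b$ and $X=T(y)$. Damage each gate independently with probability $\epsilon$, and let the damaged gates emit independent fair bits. The *outcome* is $o=(a,b,y,Y)\in\mathbf B^M$. Each $f_g$ is an affine function of $o$.

Call $o$ *tight* if, for every nonzero $\delta\in\mathbf Z^k$ with $\|\delta\|_\infty\le K^t$, some gate has $|\omega_g\cdot\delta|\ge|f_g(o)|$. If this fails for some $\delta$, then $Y$ is also a possible computation on the input with $X+\delta$ in place of $X$, where the function has the opposite value. The damaged set is then not harmless. Hence $o$ is tight with probability at least $1/2$.

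For each tight $o$, choose from the vectors $\omega_g/|f_g(o)|$ a basis of their span with maximum volume. Let $\Gamma$ be the corresponding set of at most $k$ gates. By Cramer's rule,
$$\frac{|\omega_g\cdot x|}{|f_g(o)|}\le\sum_{h\in\Gamma}\frac{|\omega_h\cdot x|}{|f_h(o)|}\qquad\text{for all gates }g\text{ and all }x\in\mathbf R^k.\tag{2}$$
The *type* of $o$ consists of $\Gamma$ and the integers $e_h=\lceil\log|f_h(o)|\rceil$ for $h\in\Gamma$.

By Lemma 3.3, any $M+2$ outcomes have an affine dependency with integer coefficients of absolute value at most $(M+2)^{M+1}$. So $|f_h|$ cannot take $M+2$ values with each more than $(M+2)^{M+2}$ times the next. It follows that $e_h$ takes $O(M^2\log M)$ values, which is at most $M^3$ for large $z$. There are thus at most $(1+sM^3)^k\le M^{4k}$ types. The set $E$ of tight outcomes of some one type therefore satisfies
$$\Pr[E]\ge M^{-5k}\ge e^{-\epsilon p/15}.\tag{3}$$

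Let $\Phi$ be the linear part of the map $o\mapsto(2^{-e_h}f_h(o))_{h\in\Gamma}$ for this type. Call $r\in\{0,\pm1\}^M$ a *relation* if $\|\Phi r\|_\infty\le2$. The difference of two members of $E$ is a relation.

*Step 3: there are many relations.* In each layer $\ell$, choose a maximal set $I_\ell$ of gates with this property: every relation supported on $I_\ell$ and the later layers vanishes on $I_\ell$. Let $I$ be the union of these sets.

Reveal $a,b,y$, and then the layers in order, with $I_\ell$ last in its layer. Given everything revealed before $I_\ell$, at most one assignment to $I_\ell$ extends to a member of $E$. That assignment has conditional probability at most $(1-\epsilon/2)^{|I_\ell|}$. So $\Pr[E]\le e^{-\epsilon|I|/2}$, and (3) gives $|I|\le2p/15$.

By maximality, each gate $j\notin I$ in layer $\ell$ has a relation that is nonzero at $j$ and is supported on $j$, $I_\ell$ and the later layers. We call these the $s-|I|$ *gate relations*.

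Next, let $\nu$ be the codimension in $\mathbf R^{3p}$ of the affine hull of the vectors $(a,b,y)$ that occur in $E$. Order the coordinates in triples $(a_{il},b_{il},y_{il})$, and choose $\nu$ defining equations whose last variables are distinct. These variables lie in at least $\nu/3$ triples. The four possible values of a triple are affinely independent. Hence, given the earlier triples, an equation ending in that triple holds with probability at most $3/4$. So $\Pr[E]\le(3/4)^{\nu/3}$, and (3) gives $\nu\le11p/30$. In particular,
$$\nu+|I|\le p/2.\tag{4}$$

Choose $3p-\nu$ differences of members of $E$ whose $(a,b,y)$ parts are linearly independent, and call them the *input relations*. The gate relations vanish on $(a,b,y)$, and form a triangular system on the gates outside $I$. Hence the two families together are linearly independent.

*Step 4: elimination.* The *length* of an integer combination of relations is the sum of the absolute values of its coefficients. We claim that some combination is nonzero, is supported on the $y$ coordinates, and has length
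$$N\le\min\bigl(M^{3M/p},\ M^{6(D+1)}\bigr).\tag{5}$$

For the first bound, we have $M-\nu-|I|$ independent relations and must cancel $M-p$ coordinates. By (4) and Lemma 3.3, coefficients of absolute value at most $M^{2M/p}$ suffice. The length is then at most $M^{3M/p}$.

For the second bound, take each input relation and use the gate relations to clear its entries at the gates outside $I$, one layer at a time from the first. The entries of a combination are bounded by its length, so each layer multiplies the length by at most $1+s\le M$. We obtain $3p-\nu$ combinations of length at most $M^D$, with their $(a,b,y)$ parts unchanged. It remains to cancel $2p+|I|\le5p/2$ coordinates. By (4) and Lemma 3.3, coefficients of absolute value at most $M^{5(D+1)}$ suffice. The total length is at most $M^{6(D+1)}$, which proves (5).

*Step 5: conclusion.* Let $q\ne0$ be the $y$ part of this combination, and take any $o\in E$. Then $\|q\|_\infty\le N$, and for $h\in\Gamma$,
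$$|\omega_h\cdot T(q)|\le2N2^{e_h}\le4N|f_h(o)| .$$
By (2), $|\omega_g\cdot T(q)|\le4kN|f_g(o)|$ for every gate $g$.

Suppose $K>4kN$. Then the entries of $q$ are smaller than $K$ in absolute value, so $\delta=T(q)/K$ is a nonzero integer vector with $\|\delta\|_\infty<K^t$. It satisfies $|\omega_g\cdot\delta|<|f_g(o)|$ for all $g$, contrary to the tightness of $o$.

Therefore $K\le4kN$. Since $\log K=\Omega(L/\log(zL))$ and $\log M=O(\log(zL))$, it follows from (5) that
$$\min(M/p,\ D)=\Omega\bigl(L/\log^2(zL)\bigr).$$
The right side tends to infinity with $z$, because $L\ge\log^3z$. As $s=M-3p$ and $p\ge z/8$, both bounds follow. $\square$

For fixed $\epsilon<1/3$ and $\mu=1/6$, Theorem 5.1 protects these functions with size $O(zL)$ and depth $O(L)$. Its size is therefore within a factor $O(\log^2(zL))$ of the best possible, and so is its depth among circuits of size at most $(zL)^A$. Taking $L$ exponential in $z$ answers the question of [4] for unrestricted weights.

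**Corollary 6.3** *Fix $0<\epsilon<1/2$. There are functions with threshold circuits of size $z$ and depth 3 for which every $(\mu,\epsilon)$-resilient threshold circuit with $\mu+\epsilon\le1/2$ has size $2^{\Omega(z)}$, whatever its depth.*

## 7 Open Problems

Theorem 6.2 needs superpolynomial weights and far more inputs than gates. It does not show that the depth in Corollary 5.2 is optimal, and it leaves open the cost of large weights when there are at most $z$ inputs. We do not know whether the term $dL\Lambda$ in Theorem 5.1 is necessary; it matters only for very narrow circuits. Finally, our construction relies on wires that skip layers, and we do not know whether size $O(z\log z)$ can be achieved without them.
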